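\documentclass[envcountsame,runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\ta}{\mathcal{T}}
\newcommand{\rules}{\mathcal{R}}
\newcommand{\Parikh}[1]{\mathcal{P}(#1)}
\newcommand{\run}[1]{\xrightarrow{#1}}
\newcommand{\nt}[1]{\langle #1\rangle}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vv}{\mathbf{v}}

\begin{document}

\title{Reachability for weakly synchronised ground-tree rewriting with
reversal-bounded counters: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Ground-tree rewriting with reversal-bounded counters}
\institute{}
\maketitle

\begin{abstract}
Hague and Lin model recursively parallel programs with integer variables by
ground-tree rewrite systems with a global control and shared counters. They prove
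that global reachability is NP-complete, and reduces in polynomial time to
existential Presburger arithmetic, when the control graph has no cycles other than
self-loops and the counters obey a reversal bound given in unary. We give a short
proof of this theorem in its full generality. The original argument rests on a
theorem of Lin about Parikh images of weakly synchronised systems, which ours does
not use. We treat the control state as one more counter, and so never have to
analyse tree rewriting with a control state. The trees are then described by a
context-free grammar with two kinds of production, and the counters by four
constraints. Apart from the membership of existential Presburger arithmetic in NP,
the upper bound needs only the polynomial-time form of Parikh's theorem, for which
a proof is included.
\end{abstract}

\section{Introduction}

Reachability is undecidable for recursive threads that synchronise
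freely~\cite{R00}, but becomes decidable when the number of context switches is
bounded~\cite{QR05}. Hague and Lin~\cite{HL16} carried this approach over to
programs with both unbounded thread creation and unbounded integer variables. In
their model, a tree of threads is rewritten under a finite global control, and each
rule may test and update shared counters. They impose two restrictions: the control
is \emph{weak} (its only cycles are self-loops), and each counter changes direction
at most $r$ times, with $r$ in unary. Their main theorem says that global
reachability is then NP-complete, by a polynomial-time reduction to existential
Presburger arithmetic.

Their proof has two layers. The outer layer abstracts each counter by a
\emph{mode}, made up of a region, a reversal count and a direction. It takes the
product of the control with an index into a sequence of mode vectors, and uses five
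families of constraints to make this sequence consistent with a run. The inner
layer deals with the trees and their synchronisation, and is imported from
Lin~\cite[Lemma~2]{L12}: for a weakly synchronised system without counters, an
existential Presburger formula for the Parikh image of the outputs can be computed
in polynomial time.

\paragraph{Contributions.}
We prove the same theorem with one mechanism in place of these two layers. Hague
and Lin move information about the counters into the control. We move the control
into the counters: after a topological numbering, a weak control is a counter that
never decreases. The tree and the counters then interact only through the sequence
of rules applied. We cut this sequence into polynomially many blocks and count the
rules in each block. Two lemmas finish the proof.
\begin{itemize}
\item The counts that the trees allow form the Parikh image of a grammar with two
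kinds of production, according to whether the root is rewritten or not
(Lemma~\ref{lem:trees}).
\item The counters allow a sequence exactly when it can be cut so that the counts
satisfy four constraints (Lemma~\ref{lem:counters}).
\end{itemize}
Lin's theorem, the product system and the mode vectors are no longer needed.
Synchronisation needs no argument of its own, since a change of control state is a
counter crossing a threshold. Both lemmas are proved from the definitions and
Parikh's theorem, and Lin's theorem comes out as a corollary. The contribution is
the proof: we claim no better complexity bound, and we do not revisit the separate
undecidability result of~\cite{HL16} for senescent systems.

\paragraph{Related Work.}
The closest work is~\cite{HL16}, whose technical report is the version we compare
with, together with~\cite{L12,HL11}. The ingredients of our proof have the
following sources.

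Cutting a reversal-bounded run into segments where the counters are monotone goes
back to Ibarra~\cite{Iba78}. Counting the transitions of each segment in a
Presburger formula of polynomial size is the method of Hague and
Lin~\cite{HL11,HL16}, and Lemma~\ref{lem:counters} is a pared-down form of it.
Related decompositions are used by Bersani and Demri~\cite{BD11}, and by Baumann et
al.~\cite{BDGIMSZ23}, who also keep phase information in extra counters. Encoding
control states in counters is a classical device (e.g.\ see~\cite{HP79}). Tuples of
Parikh vectors, one for each block, also appear in the work of Chistikov, Haase and
Halfon~\cite{CHH15}.

Summarising ground rewriting by pairs of tree-automaton states is the idea behind
ground tree transducers and saturation~\cite{DT90,L06}, and the independence of
disjoint subtrees is also central to~\cite{H14}. The statement of
Lemma~\ref{lem:trees} is the special case of Lin's theorem in which the control
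only records a block number. As we recall it, Lin's proof also passes through
context-free languages, and we claim no novelty for that idea. What we observe is
that this special case has a very short direct proof, and that it suffices.

\section{Preliminaries}

We write $[i,j]$ for $\{h\in\Z : i\le h\le j\}$.

\subsubsection{Trees and Tree Automata}
Trees are finite terms $a(t_1,\ldots,t_n)$ over a ranked alphabet $\Sigma$, where
$n\ge 0$ is the rank of $a$. A \emph{non-deterministic tree automaton} (NTA) $\ta$
has finitely many states, some of them final, and transitions
$(q_1,\ldots,q_n)\run{a}q$. The languages $\lang(q)$ of its states are defined
inductively: $a(t_1,\ldots,t_n)\in\lang(q)$ iff there is such a transition with
$t_l\in\lang(q_l)$ for all $l$. The language $\lang(\ta)$ is the union of
$\lang(q)$ over the final states $q$. We assume that there is exactly one final
state. [Add a fresh state as the only final one, and give it a copy of each
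transition into an old final state.]

\subsubsection{Presburger Arithmetic}
An \emph{existential Presburger formula} is a boolean combination of linear
inequalities over $\Z$, with coefficients in binary, preceded by existential
quantifiers. Satisfiability of such formulas is in NP~\cite{Sca84}.

\subsubsection{Parikh Images}
The \emph{Parikh image} $\Parikh{w}$ of a word $w$ is the vector that counts the
occurrences of each letter in $w$. For a language $L$ we put
$\Parikh{L}=\{\Parikh{w}: w\in L\}$. We use the following standard form of Parikh's
theorem, which is reproved in Appendix~\ref{app:parikh}.

\begin{proposition}[Verma, Seidl and Schwentick~\cite{VSS05}]\label{prop:parikh}
From a context-free grammar one can compute in polynomial time an existential
Presburger formula defining the Parikh image of its language.
\end{proposition}

\section{Formal Models}

We recall the model of~\cite{HL16}.

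\subsubsection{Ground-Tree Rewrite Systems with Reversal-Bounded Counters}
Let $C$ be a finite set of counters. A \emph{valuation} is a vector $\nu\in\Z^C$. A
\emph{guard} $\theta$ is a boolean combination of comparisons $c\sim d$, where
$c\in C$, $d\in\Z$ and ${\sim}\in\{<,\le,=,\ge,>\}$. We write $\theta[\nu]$ when
$\nu$ satisfies $\theta$.

\begin{definition}[rbGTRS]
An \emph{rbGTRS} $G=(P,\Sigma,\Gamma,\rules,C,r)$ consists of finite sets of
control states $P$, ranked symbols $\Sigma$, outputs $\Gamma$, rules $\rules$ and
counters $C$, and a reversal bound $r\in\N$. Each rule $\tau$ has the form
\[
  (p_\tau,\ta_\tau,\theta_\tau)\run{\gamma_\tau}(p'_\tau,\ta'_\tau,\mu_\tau)
\]
with control states $p_\tau,p'_\tau$, NTAs $\ta_\tau,\ta'_\tau$, a guard
$\theta_\tau$, an output $\gamma_\tau$ and an update $\mu_\tau\in\Z^C$.
\end{definition}

We write $t\run{\tau}t'$ if $t'$ arises from $t$ by replacing one subtree that lies
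in $\lang(\ta_\tau)$ with any tree of $\lang(\ta'_\tau)$. This extends to
$t\run{w}t'$ for $w\in\rules^*$ by composition. A \emph{configuration} is a triple
$(p,t,\nu)$ of a control state, a tree and a valuation. The rule $\tau$ gives a
\emph{step} from $(p_\tau,t,\nu)$ to $(p'_\tau,t',\nu+\mu_\tau)$ if
$t\run{\tau}t'$ and $\theta[\nu]$ holds for $\theta=\theta_\tau$.

A word over $\rules$ is \emph{monotone} for $c$ if its updates to $c$ are all
non-negative or all non-positive. It is \emph{$r$-reversal-bounded} if, for each
counter $c$, it is a concatenation of at most $r+1$ words monotone for $c$.
(Remark~\ref{rem:convention} covers a second way of counting reversals.) A
\emph{run} is a sequence of consecutive steps whose word of rules is
$r$-reversal-bounded.

\medskip
\noindent\underline{\textsc{Global Reachability}}\\
\textbf{Instance:} an rbGTRS $G$ and, for $i=1,2$, a control state $p_i$, an NTA
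$\ta_i$ and an existential Presburger formula $\varphi_i$ over valuations.\\
\textbf{Question:} is there a run from some $(p_1,t_1,\nu_1)$ to some
$(p_2,t_2,\nu_2)$ such that $t_i\in\lang(\ta_i)$ and $\varphi_i(\nu_i)$ for
$i=1,2$?

\medskip
\noindent As in~\cite{HL16}, the bound $r$ is written in unary and all other
numbers in binary.

\subsubsection{Weakly Synchronised Systems}
The \emph{control graph} of $G$ has vertex set $P$ and an edge from $p_\tau$ to
$p'_\tau$ for each rule $\tau$.

\begin{definition}[Weakly Synchronised rbGTRS]
An rbGTRS is \emph{weakly synchronised} if its control graph becomes acyclic when
the self-loops are removed.
\end{definition}

\section{Decidability}

\begin{theorem}[Hague and Lin~\cite{HL16}]\label{th:main}
For weakly synchronised rbGTRS, with the reversal bound in unary, global
reachability reduces in polynomial time to satisfiability of existential Presburger
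formulas, and is NP-complete.
\end{theorem}

We first remove the control. We then build one formula $\psi$ for the trees and one
formula $\chi$ for the counters, and conjoin them.

\paragraph{Removing the control.}
Identify the control states with distinct integers so that $p_\tau\le p'_\tau$ for
every rule; a topological sort does this. Add a counter $c_0$ to hold the control
state: conjoin $c_0=p_\tau$ to $\theta_\tau$, put $\mu_\tau(c_0)=p'_\tau-p_\tau$,
and conjoin $c_0=p_i$ to $\varphi_i$. Since $c_0$ never decreases, it respects
every reversal bound. So we may forget the control states.

Write $\nu\run{w}\nu'$ if $w\in\rules^*$ is $r$-reversal-bounded and its updates
lead from $\nu$ to $\nu'$, with the guard of each rule true just before its update.
The instance is positive iff there is a word $w\in\rules^*$ such that
\begin{itemize}
\item[(T)] $t_1\run{w}t_2$ for some $t_1\in\lang(\ta_1)$ and $t_2\in\lang(\ta_2)$,
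and
\item[(C)] $\nu_1\run{w}\nu_2$ for some $\nu_1,\nu_2$ with $\varphi_1(\nu_1)$ and
$\varphi_2(\nu_2)$.
\end{itemize}

Each comparison $c\sim d$ is a boolean combination of $c\le d$ and $c\le d-1$. We
may therefore assume that all comparisons in guards have the form $c\le d$, and we
call these the \emph{tests}. Let there be $m$ tests and $k\ge 1$ counters, and put
\[
  N=(r+1)(2m+k).
\]
A \emph{profile} of $w$ is a vector $\vz\in\N^{\rules\times[1,N]}$ obtained by
cutting $w$ into $N$ possibly empty \emph{blocks} $w_1\cdots w_N$ and letting
$z_{\tau,h}$ be the number of occurrences of $\tau$ in $w_h$.

\paragraph{The formula for the trees.}
Guards and updates play no part here.

\begin{lemma}\label{lem:trees}
One can compute in polynomial time an existential Presburger formula $\psi(\vz)$
that holds iff $\vz$ is a profile of some word satisfying \textup{(T)}.
\end{lemma}

\begin{proof}
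Take the disjoint union of all NTAs in the instance. Let $f_1,f_2,f_\tau,f'_\tau$
be the final states of $\ta_1,\ta_2,\ta_\tau,\ta'_\tau$. We stamp each rule with a
block number, and so work over the alphabet $\rules\times[1,N]$. For states $q,q'$
and $1\le i\le j\le N$, let $W\nt{q,i,q',j}$ be the set of words
$(\tau_1,h_1)\cdots(\tau_\ell,h_\ell)$, with $\ell\ge0$, such that
\[
  i\le h_1\le\cdots\le h_\ell\le j
  \quad\text{and}\quad
  t\run{\tau_1\cdots\tau_\ell}t'
  \text{ for some } t\in\lang(q),\ t'\in\lang(q').
\]
The profiles in the statement are exactly the Parikh images of the words of
$W\nt{f_1,1,f_2,N}$.

Consider the grammar with nonterminals $\nt{q,i,q',j}$ and productions
\begin{align}
  \nt{q,i,q',j} &\to \nt{q,i,f_\tau,h}\ (\tau,h)\ \nt{f'_\tau,h,q',j},
  \tag{Root}\\
  \nt{q,i,q',j} &\to \nt{q_1,i,q'_1,j}\cdots\nt{q_n,i,q'_n,j}.
  \tag{Split}
\end{align}
There is a (Root) production for each $\tau\in\rules$ and $h\in[i,j]$. There is a
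(Split) production for each pair of transitions $(q_1,\ldots,q_n)\run{a}q$ and
$(q'_1,\ldots,q'_n)\run{a}q'$ on the same symbol $a$; its right-hand side is empty
if $n=0$. This grammar can be built in polynomial time. We show that the language
of each nonterminal $X$ has the same Parikh image as $WX$.
Proposition~\ref{prop:parikh}, with start symbol $\nt{f_1,1,f_2,N}$, then
gives~$\psi$.

\smallskip
\emph{Every word derived from $X=\nt{q,i,q',j}$ has a permutation in $WX$.}
We use induction on the derivation.

Suppose it starts with (Root). Induction gives words $u\in W\nt{q,i,f_\tau,h}$ and
$u'\in W\nt{f'_\tau,h,q',j}$. The first rewrites a tree of $\lang(q)$ to some
$s\in\lang(f_\tau)$, and the second rewrites some $s'\in\lang(f'_\tau)$ to a tree
of $\lang(q')$. Since $s\run{\tau}s'$, we have $u\,(\tau,h)\,u'\in WX$.

Suppose it starts with (Split). Induction gives words $u_l\in W\nt{q_l,i,q'_l,j}$,
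each rewriting some $t_l\in\lang(q_l)$ to some $t'_l\in\lang(q'_l)$. Each $u_l$ is
sorted by stamp, so we can merge them into one sorted word $u$, keeping the order
within each. Rewrites in different children do not interfere. Hence $u$ rewrites
$a(t_1,\ldots,t_n)\in\lang(q)$ to $a(t'_1,\ldots,t'_n)\in\lang(q')$, and $u\in WX$.

\smallskip
\emph{Every word $u\in WX$ has a permutation derived from $X$.}
Fix a rewrite sequence along $u$ from $t\in\lang(q)$ to $t'\in\lang(q')$. We use
induction on the length of $u$ and, for equal lengths, on the size of $t$.

Suppose some letter $(\tau,h)$ rewrites the whole tree. Then
$u=u'\,(\tau,h)\,u''$ with $u'\in W\nt{q,i,f_\tau,h}$ and
$u''\in W\nt{f'_\tau,h,q',j}$. Both words are shorter than $u$, so we apply (Root)
and induction.

Otherwise the root is never touched. Then $t=a(t_1,\ldots,t_n)$ and
$t'=a(t'_1,\ldots,t'_n)$, and $u$ is an interleaving of words $u_l$ that rewrite
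$t_l$ to $t'_l$. Choose transitions $(q_1,\ldots,q_n)\run{a}q$ and
$(q'_1,\ldots,q'_n)\run{a}q'$ with $t_l\in\lang(q_l)$ and $t'_l\in\lang(q'_l)$. A
subsequence of a sorted word is sorted, so $u_l\in W\nt{q_l,i,q'_l,j}$. As $u_l$ is
no longer than $u$ and $t_l$ is smaller than $t$, we apply (Split) and induction.
\qed
\end{proof}

\paragraph{The formula for the counters.}
Write $\nu\approx\nu'$ if $\nu$ and $\nu'$ satisfy the same tests, and hence the
same guards. This is a conjunction of $m$ equivalences between inequalities. The
formula $\chi(\vx,\vy,\vz)$ states that there are valuations
$\vx=\vv_0,\vv_1,\ldots,\vv_N=\vy$ and signs $s_{h,c}\in\{-1,1\}$ such that, for
all $h\in[1,N]$, $\tau\in\rules$ and $c\in C$,
\begin{gather}
  \vv_h=\vv_{h-1}+\textstyle\sum_{\sigma\in\rules} z_{\sigma,h}\,\mu_\sigma,
  \label{eq:sum}\\
  z_{\tau,h}>0\ \Rightarrow\
    \theta_\tau[\vv_{h-1}]\ \wedge\ \mu_\tau(c)\,s_{h,c}\ge 0,
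  \label{eq:rule}\\
  \textstyle\sum_{\sigma\in\rules} z_{\sigma,h}\le 1\ \vee\ \vv_{h-1}\approx\vv_h,
  \label{eq:block}\\
  \textstyle\sum_{i=1}^{N-1}|s_{i+1,c}-s_{i,c}|\le 2r.
  \label{eq:rev}
\end{gather}
The updates are constants, so all products are linear. Each absolute value $|e|$ is
replaced by a fresh variable that is at least $e$ and at least $-e$. Thus $\chi$ is
an existential Presburger formula, computable in polynomial time.

\begin{lemma}\label{lem:counters}
For all $w\in\rules^*$ and all valuations $\nu,\nu'$, we have $\nu\run{w}\nu'$ iff
$\chi(\nu,\nu',\vz)$ holds for some profile $\vz$ of $w$.
\end{lemma}

\begin{proof}
Suppose $\nu\run{w}\nu'$. For each counter, make at most $r$ cuts in $w$ that
divide it into pieces monotone for that counter. A test on this counter changes its
truth value at most once per piece. So, in all, at most $m(r+1)$ steps change the
value of a test. Cut also before and after each of these steps. This leaves at most
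$kr+2m(r+1)+1\le N$ blocks, and we append empty blocks to reach $N$.

Let $\vz$ be the resulting profile and $\vv_h$ the valuation after $h$ blocks. Fix
a direction $\pm1$ for each monotone piece for $c$, agreeing with its updates, and
let $s_{h,c}$ be the direction of the piece containing block $h$. The appended
blocks belong to the last piece. Then \eqref{eq:sum} and \eqref{eq:rev} hold, as
does the sign condition in \eqref{eq:rule}. Each block either is a single step or
changes no test. In both cases \eqref{eq:block} holds, and the guard of every rule
in the block is true at the start of the block. This gives the rest
of~\eqref{eq:rule}.

Conversely, suppose $\chi(\nu,\nu',\vz)$ holds for the profile given by
$w=w_1\cdots w_N$. By \eqref{eq:sum}, the updates of $w_h$ lead from $\vv_{h-1}$ to
$\vv_h$. By \eqref{eq:rule}, $w_h$ is monotone for each $c$, in the direction
$s_{h,c}$. By \eqref{eq:rev} this direction changes at most $r$ times, so $w$ is
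$r$-reversal-bounded.

It remains to check the guards in $w_h$, all of which hold at $\vv_{h-1}$ by
\eqref{eq:rule}. If $|w_h|\le1$ this is enough. Otherwise $\vv_{h-1}\approx\vv_h$
by \eqref{eq:block}. By monotonicity, each counter stays between its values in
$\vv_{h-1}$ and $\vv_h$ throughout $w_h$. So no test $c\le d$ changes its value in
$w_h$, and the guards stay true.
\qed
\end{proof}

\paragraph{Proof of Theorem~\ref{th:main}.}
The reduction outputs
\[
  \varphi_1(\vx)\wedge\varphi_2(\vy)\wedge\psi(\vz)\wedge\chi(\vx,\vy,\vz).
\]
By Lemma~\ref{lem:trees}, this formula is satisfiable iff some word $w$ satisfying
(T) has a profile $\vz$ with
$\varphi_1(\nu_1)\wedge\varphi_2(\nu_2)\wedge\chi(\nu_1,\nu_2,\vz)$ for some
$\nu_1,\nu_2$. By Lemma~\ref{lem:counters}, $w$ has such a profile iff it satisfies
(C). So the reduction is correct, and global reachability is in NP.

For hardness, take an instance $a_1,\ldots,a_n,b\in\N$ of the NP-complete problem
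\textsc{Subset Sum}~\cite{K72}. Use control states $0,\ldots,n+1$, one counter $c$,
the bound $r=0$, and a one-node tree that every rule rewrites to itself. For
$i\in[1,n]$, two rules lead from $i-1$ to $i$, adding $0$ and $a_i$ to $c$
respectively. One rule with guard $c=b$ and update $0$ leads from $n$ to $n+1$.
State $n+1$ is reachable from state $0$ with $c=0$ iff some of the $a_i$ sum to
$b$.
\qed

\begin{remark}\label{rem:convention}
We have counted reversals in the usual way, as do the explanation and the example
in~\cite{HL16}. The formal definition there instead cuts the sequence of
\emph{valuations} into $r+1$ monotone pieces, which leaves the steps joining the
pieces unconstrained. For example, $0,1,0,1$ has two reversals but needs only two
pieces. Theorem~\ref{th:main} holds under this reading too, and only $N$ and
\eqref{eq:rev} change.

Regard each joining step as a piece of its own. Each counter then has at most
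$2r+1$ monotone pieces, so we take $N=(2r+1)(2m+k)$. Introduce variables
$b_{h,c}\in\{0,1\}$ and replace \eqref{eq:rev} by
\begin{gather*}
  \textstyle\sum_{i=1}^N b_{i,c}\le r,\qquad
  b_{h,c}=1\Rightarrow\sum_{\sigma\in\rules}z_{\sigma,h}=1,\\
  b_{h,c}=b_{h+1,c}=0\Rightarrow s_{h,c}=s_{h+1,c}\quad(h<N).
\end{gather*}
In the first half of the proof of Lemma~\ref{lem:counters}, each joining step for
$c$ is a block, and we set $b_{h,c}=1$ for exactly these blocks. In the second
half, the blocks with $b_{h,c}=1$ are at most $r$ single steps, and $c$ is monotone
on each stretch that they delimit.
\end{remark}

\section{Extensions and Future Work}

The two lemmas describe the runs exactly, so the formula gives more than a decision
procedure. The number of times a run outputs $\gamma$ is the sum of the
$z_{\tau,h}$ with $\gamma_\tau=\gamma$. Naming these sums and quantifying $\vx$,
$\vy$ and $\vz$ defines the Parikh image of the outputs of all runs between the two
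given sets of configurations. For weakly synchronised rbGTRS with a unary reversal
bound, this existential formula is computed in polynomial time. The case without
counters is Lin's theorem~\cite[Lemma~2]{L12}.

We have aimed at a short proof and have not tried to make the formula small. In
particular, the number of (Root) productions is cubic in $N$. It would be
interesting to reduce this, and to compare the encoding with that of~\cite{HL16} on
an SMT solver.

\appendix

\section{Proof of Proposition~\ref{prop:parikh}}\label{app:parikh}

The formula expresses the usual balance and connectivity
conditions~\cite{E97,VSS05}. Its correctness is a variant of the cycle-splicing
argument for Euler tours.

Assume that the start symbol $S$ has a single production $\pi_0$ and occurs on no
right-hand side; a fresh start symbol achieves this. For a production $\pi$, let
$\mathrm{hd}(\pi)$ be its left-hand side, or \emph{head}, and let $|\pi|_\alpha$
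count the symbol $\alpha$ in its right-hand side. The formula has a free variable
$z_a$ for each terminal $a$. It states that there are integers $y_\pi\ge0$ and
$d_X$ with $y_{\pi_0}=1$ and $z_a=\sum_\pi y_\pi|\pi|_a$ for all $a$, such that for
each nonterminal $X\ne S$:
\begin{itemize}
\item[(a)] $\sum_{\pi:\,\mathrm{hd}(\pi)=X}y_\pi=\sum_\pi y_\pi|\pi|_X$;
\item[(b)] if these sums are positive, then some $\pi$ with $|\pi|_X>0$ has
$y_\pi>0$ and $d_{\mathrm{hd}(\pi)}<d_X$.
\end{itemize}
This formula can be computed in polynomial time. A derivation tree gives a
solution: let $y_\pi$ count the uses of $\pi$, and let $d_X$ be the least depth at
which $X$ occurs (or $0$ if it does not occur).

Conversely, take a solution and create $y_\pi$ \emph{nodes} for each production
$\pi$. Such a node has \emph{weight} $d_{\mathrm{hd}(\pi)}$, and has one
\emph{$X$-slot} for each occurrence of a nonterminal $X$ in the right-hand side of
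$\pi$. The node for $\pi_0$ is the root. By (a), the other nodes can be placed
bijectively in the slots, with each node of head $X$ in an $X$-slot. The
\emph{parent} of a node is the owner of its slot. If the parent map has no cycle,
every node leads to the root, and we have a derivation tree with the required
Parikh image.

Suppose that every placement has a cycle. Choose one with the fewest cycles and,
subject to this, with a node $v$ on a cycle whose weight is as small as possible.
Let $X$ be the head of $v$; it is not $S$, since the root has no parent. By (b),
some node $e$ lighter than $v$ has an $X$-slot. Let $u$ be the node in that slot.
By the choice of $v$, the node $e$ is on no cycle, and so neither is its child $u$.

Exchange the slots of $u$ and $v$. This destroys the old cycle through $v$. Any new
cycle contains $u$ or $v$, and from $u$ the parent map now follows the old cycle to
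$v$. So there is at most one new cycle, and it contains $v$ and its new parent $e$.
We thus have either fewer cycles, or equally many with the lighter node $e$ on one
of them. Both contradict the choice of placement.
\qed

\end{document}
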